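# The Price of Unknown Drift in Bandits with Adaptive Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-stationary linear bandit, the reward parameter moves along a path of total length $P$, and the optimal dynamic regret grows as $P^{1/3}T^{2/3}$. Several algorithms reach this rate without knowing $P$ when the action set is fixed and the drift is chosen in advance. We show that this becomes impossible when action sets may depend on the past, and we determine what can be achieved instead. Up to logarithmic factors, the optimal regret curves in dimension $d\ge3$ are $B+dT\sqrt{P/B}$, one for each level $B\ge d\sqrt T$ of stationary regret. The lower bound uses a parameter path fixed in advance, and the matching algorithm runs in polynomial time. We also find the optimal curves when the noise variance is known, and for multi-armed bandits with adaptively chosen drift. In the multi-armed case, keeping $\sqrt T$ stationary regret costs $\widetilde\Theta(T^{7/10})$ at unit drift.

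## 1 Introduction

Linear bandits model repeated decisions whose rewards are linear in known features. When the reward parameter drifts by a total of $P$ over $T$ rounds, every learner can be forced to suffer dynamic regret of order
$$M(P):=d^{2/3}P^{1/3}T^{2/3}$$
(Cheung et al., 2022). Since $P$ is rarely known, much work seeks algorithms that perform as if they had been tuned to it. The algorithms that succeed assume that the environment does not react to the learner (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021). The stationary theory allows action sets to depend arbitrarily on the past (Abbasi-Yadkori et al., 2011), and reactions are common in applications:

- **Availability.** Stock levels and advertising budgets depend on earlier decisions.
- **Candidate generation.** The actions on offer often come from another model trained on the same feedback.
- **Preferences.** Users change in response to what they are shown.

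The open question is whether one algorithm can attain $\widetilde O(d\sqrt T+M(P))$ for all $P$ in such environments. A learner can track the parameter well without knowing $P$. The difficulty is that the right amount of exploration depends on the size of the tracking error, and an adaptive environment can make this error look like noise.

**This work.** We answer the question negatively and characterize the achievable guarantees. Let $B$ be an algorithm's worst-case regret on stationary problems. Up to logarithmic factors, and capped at $T$, its best possible regret at drift $P$ is the following function.

| Model | Optimal curve $F(B,P)$ |
|---|---|
| General linear, $d\ge 3$ | $B+dT\sqrt{P/B}$ |
| Known variance, $d\ge3$ | $B+M(P)+T\min\{d\sqrt{P/B},\,(d^2/B)^{1/3}\}$ |
| Multi-armed, fixed number of arms | $B+M(P)+T(P^2/B^3)^{1/5}+PT/B$ |

In each row, one algorithm attains the curve for all $P$ simultaneously. In the general model, an algorithm that is optimal at drift $P_0$ loses a factor $(P/P_0)^{1/6}$ at every larger drift $P$, until its regret is nearly linear.

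## 2 Related Work

**Non-stationary Linear Bandits:** Cheung et al. (2022) proved the lower bound $M(P)$ and matched it under an orthogonality condition on the actions. Their method for unknown $P$ adds a term $\sqrt d\,T^{3/4}$. For general action sets, the analyses of forgetting-based optimistic algorithms give $P^{1/4}T^{3/4}$ (Zhao and Zhang, 2021; Wang et al., 2026). Hu et al. (2026) treat the drift within a block as misspecification, which gives $P^{1/3}T^{2/3}$ for changing action sets when the block length is tuned to $P$. With the usual $\sqrt d$ cost of misspecification, that route has dimension factor $d^{5/6}$. Our tuned bound has the optimal factor $d^{2/3}$.

**Adaptation and Its Limits:** Besbes et al. (2014) solved the multi-armed problem with known drift. Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021) removed the need to know the amount of change in oblivious environments. The closest negative result is due to Marinov and Zimmert (2021). They show that an adaptive adversary can imitate a stationary bandit and thereby prevent adaptation to the number of switches. We share their principle of imitation. For path length, one must also find the least movement that makes imitation possible, and this determines our exponents. Jin (2026) uses Gaussian priors and adaptive action sets for stationary lower bounds.

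**Tracking and Exploration:** Our tracker modifies the online Newton step (Hazan et al., 2007). It mixes over restart times (Willems, 1996; Hazan and Seshadhri, 2009), and its aggregation proof follows Juditsky et al. (2008). The rate $n^{1/3}P^{2/3}$ is familiar from forecasting sequences of bounded variation (Baby and Wang, 2019). Our exploration combines nested action sets (Auer, 2002) with inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Estimating a squared signal by cross-products is classical (Bickel and Ritov, 1988).

## 3 Preliminaries

### 3.1 Non-stationary Linear Bandit Setting

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. Assume $T\ge\max\{4,d^2\}$ and write $\iota=\ln T$.

In round $t$, the environment chooses a hidden $\theta_t\in\mathbb B$ and reveals a nonempty compact set $\mathcal A_t\subseteq\mathbb B$. Both may depend on the past. The learner uses fresh randomness to choose $x_t\in\mathcal A_t$ and observes $y_t=x_t^\top\theta_t+\xi_t$.

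Let $\mathcal F_t$ contain everything up to the environment's choice in round $t$, and let $\mathcal G_t$ also contain the learner's randomness in that round. We assume $\mathbb E[e^{\lambda\xi_t}\mid\mathcal G_t]\le e^{\lambda^2/2}$ for all $\lambda$. The path length is $\sum_{t<T}\|\theta_{t+1}-\theta_t\|$, and the regret is
$$\mathrm{Reg}=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}a^\top\theta_t-x_t^\top\theta_t\Big).$$

### 3.2 Special Models

We call the above the *general* model. In the *known-variance* model we also assume $\mathbb E[\xi_t^2\mid\mathcal G_t]=1$, as holds for independent standard Gaussian noise. In the *multi-armed* model, $d\ge2$ and each $\mathcal A_t$ is a set of standard basis vectors.

The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except that they may depend on $d$ in the multi-armed model.

### 3.3 Regret Curves

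Fix a model and an algorithm. Its regret curve $R(P)$ is the supremum of $\mathbb E[\mathrm{Reg}]$ over environments whose path length is almost surely at most $P$. The curve is nondecreasing and bounded by $2T$. We write $F(B,P)$ for the model's entry in the table of Section 1.

## 4 Layered Tracking for Linear Bandits

We first build an estimator that tracks $\theta_t$ without knowing $P$. It caps the information held in each direction, which limits the influence of old data, and it mixes over restart times to handle jumps.

**Algorithm 1: Tracker**

1. A *filter* with parameter $\eta$ holds a pair $(w,V)$, initially $(0,I)$. On a sample $(x,y)$, it does the following:
   - Set $U=V+xx^\top$.
   - Replace $w$ by the projection of $w+U^{-1}x(y-x^\top w)$ onto $\mathbb B$ in the norm $\|\cdot\|_U$.
   - Replace $V$ by $U$ with every eigenvalue above $1/\eta$ lowered to $1/\eta$.
2. An *expert* $(\eta,\mathcal R)$ runs this filter and resets it before each sample whose index lies in $\mathcal R\subseteq[T]$.
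3. Under the prior $\pi$, the value $\eta$ is uniform over the powers of two in $[1/T,1]$, and each index lies in $\mathcal R$ independently with probability $1/T$.
4. The tracker outputs the average $\hat\theta$ of the experts' vectors $w$, with weights proportional to $\pi\cdot\exp(-\frac14\times\text{past squared loss})$.

Experts with the same $\eta$ and the same last reset coincide, so $O(T\log T)$ filters suffice.

A *design* on a compact set $\mathcal A$ is a distribution $\nu$ on $\mathcal A$ satisfying
$$\max_{a\in\mathcal A}(a^\top w)^2\le 2d\,\mathbb E_{x\sim\nu}(x^\top w)^2\quad\text{for all }w.$$
Designs always exist, and they are computable in polynomial time for finite sets (Appendix D).

**Algorithm 2: Layered Sampling**

**Parameter:** a budget $B\in[d\sqrt T,T]$.

1. Set $J=\lceil\log_2(T/B)\rceil$. For $0\le j\le J$, set $\epsilon_j=2^{-j}$ and $p_j=2^j/(2^{J+1}-1)$.
2. Keep a separate tracker for each $j<J$, with current output $\hat\theta_t^j$.
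3. In round $t$, set $\mathcal A_t^0=\mathcal A_t$ and
$$\mathcal A_t^{j+1}=\Big\{a\in\mathcal A_t^j:\ a^\top\hat\theta_t^j\ge\max_{b\in\mathcal A_t^j}b^\top\hat\theta_t^j-\epsilon_j\Big\}.$$
4. Draw a level $j_t\sim p$, and draw $x_t$ from a design on $\mathcal A_t^{j_t}$.
5. If $j_t<J$, give $(x_t,y_t)$ to tracker $j_t$.

**Theorem 4.1.** *In the general model, Algorithm 2 satisfies, for every $P\ge0$,*
$$R(P)\le C\iota^2\Big(B+dT\sqrt{P/B}\Big).$$

**Proof Sketch:** Level $j$ is sampled about $B/\epsilon_j$ times, at a cost of about $\epsilon_j$ each time. Any further regret comes from prediction errors exceeding $\epsilon_j/2$. On $n$ samples, the tracker has total squared error $\widetilde O(d+(dnP^2)^{1/3})$. The most costly level is the one with $\epsilon_j\approx d\sqrt{P/B}$. The full proof is in Appendix A.

**Path length known to the learner:** Taking $B=\min\{T,\max\{d\sqrt T,M(P)\}\}$ gives the minimax rate $\widetilde O(d\sqrt T+M(P))$.

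**Path length unknown to the learner:** Taking $B=d\sqrt T$ keeps the optimal stationary rate and gives $\widetilde O(d\sqrt T+\sqrt{dP}\,T^{3/4})$.

**Noise variance known to the learner:** The learner can now measure its error, so we use a *doubling scheme*. Phase $k=0,1,\dots$ runs a fresh copy of Algorithm 2 with the original $T$ and budget $B_k=\min\{T,2^kB\}$. The phase ends once, for some $j<J$,
$$\sum_{t\text{ in the phase}:\,j_t=j}\big[(y_t-x_t^\top\hat\theta_t^j)^2-1\big]\ >\ \Theta_j:=C_0\iota^2\Big(\frac{B_k^2}{dT}+\sqrt{p_jT}\Big), \tag{1}$$
where $C_0$ is a sufficiently large constant.

**Theorem 4.2.** *In the known-variance model, this scheme satisfies $R(P)\le C\iota^4F(B,P)$ for every $P\ge0$.*

In particular, $B=\sqrt d\,T^{3/4}$ gives $\widetilde O(\sqrt d\,T^{3/4}+M(P))$ for all $P$.

## 5 Layered Tracking for Multi-armed Bandits

When the same arm is sampled repeatedly, the learner can partly measure its error without knowing the variance. Residuals in adjacent blocks are correlated if the forecast is wrong, unless the environment spends path length to cancel the correlation.

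The next procedure processes the rewards $y_1,y_2,\dots$ of one arm. Let $\beta=\sqrt{12\iota}$, and let $C_1$ be the absolute constant in (7).

**Algorithm 3: Scalar Tracker with an Error Certificate**

1. Each *epoch* has a planned length $m$ and a constant forecast $f$. Start with $(m,f)=(1,0)$.
2. Raise an *alarm* at sample $i$ if some interval $I$ in the current epoch, ending at $i$, has $|\sum_{l\in I}(y_l-f)|>4\beta\sqrt{|I|}$. The next epoch then has $(m,f)=(1,0)$.
3. If an epoch reaches length $m$ without an alarm, the next epoch has planned length $2m$. Its forecast is the completed epoch's mean reward, clipped to $[-1,1]$.
4. Call an interval *quiet* if it lies in one epoch and contains no alarm. For each $k\le T$, cut the sample sequence into consecutive blocks of length $2k$. For a complete quiet block $b$, let $u_b$ and $u_b'$ be the sums of $(y_i-f)/\sqrt k$ over its two halves. Let $Z_k=\sum_bu_bu_b'$ over these blocks.
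5. After $N$ samples occupying $Q$ epochs, report
$$\widehat{\mathcal E}=Q+\max_{k\le T}\big(Z_k-C_1\iota\sqrt{N/k}\big)_+.$$

In Algorithm 2, replace each tracker by $d$ copies of Algorithm 3, one per arm. Use the doubling scheme, ending phase $k$ when some copy reports $\widehat{\mathcal E}>C_0\iota^2B_k^2/T$.

**Theorem 5.1.** *In the multi-armed model, this scheme satisfies $R(P)\le C\iota^5F(B,P)$ for every $P\ge0$.*

**Proof Sketch:** The statistic $Z_k$ measures squared error with fluctuation $\sqrt{N/k}$ and adversarial bias $\sqrt kP$. Optimizing $k$ shows that only $\widetilde O(N^{1/4}\sqrt P+P)$ of the error can go undetected. The full proof is in Appendix B.

**Optimal stationary regret:** With $B\asymp\sqrt T$, the regret is $\widetilde O(\sqrt T+P^{2/5}T^{7/10}+P\sqrt T)$.

**Optimal regret over a range:** With $B\asymp T^{2/3}$, the regret is $\widetilde O(M(P))$ for all $1\le P\le\sqrt T$.

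## 6 Lower Bounds

### 6.1 Linear Bandit Setting

**Theorem 6.1.** *Let $d\ge3$ and $\bar T=T/\sqrt\iota$. In the general model and in the known-variance model, every algorithm satisfies*
$$R(0)\ge c\min\{\bar T,d\sqrt T\},\qquad R(P)\ge c\min\{\bar T,F(R(0),P)\}\quad\text{for all }P\ge0.$$

The environments in the proof fix $\theta_1,\dots,\theta_T$ in advance and have Gaussian noise. Their action sets are deterministic functions of past actions and rewards. For $d=3$, each set contains at most three actions.

**Proof Sketch:** Draw a Gaussian parameter afresh in each time segment. Offer a safe action and slightly costly probes, with all probe directions orthogonal to the current posterior mean. Every probe then has the same predictive mean as in a stationary problem where probing is useless. A learner with small stationary regret probes rarely. Consequently the posterior stays diffuse, and the best offered probe remains much better than the safe action.

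The theorem also shows that the additive term $\sqrt d\,T^{3/4}$ after Theorem 4.2 cannot be reduced polynomially. Take $B=\sqrt d\,T^{3/4}/\rho$ with $\rho\ge1$, and $P=(B/d^2)^{1/3}$. Then the last term of $F(B,P)$ is at least $\frac12\rho^{4/9}(B+M(P))$.

### 6.2 Multi-armed Bandit Setting

**Theorem 6.2.** *Even with two arms that are always available and rewards in $\{-1,1\}$, every algorithm satisfies*
$$R(0)\ge c\sqrt T,\qquad R(P)\ge c\min\{T,F(R(0),P)\}\quad\text{for all }P\ge0.$$

**Proof Sketch:** One arm has a hidden sign. Whenever a little evidence about the sign has accumulated, the environment flips it with just enough probability to erase that evidence.

**Corollary 6.3.** *In each row of the table, for every algorithm there is a budget $B$ for which our algorithm's regret curve is at most $C\ln^6T$ times that algorithm's curve, at every $P$.*

*Proof.* Take $B=\min\{T,\max\{R(0),d\sqrt T\}\}$. The lower bounds give $R(0)/2\le B\le C\sqrt\iota R(0)$, so $F(B,P)\le C\sqrt\iota F(R(0),P)$. Now combine the upper and lower bounds with $\mathrm{Reg}\le2T$. ∎

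## 7 Conclusion and Limitation

We determined, up to logarithms, the achievable regret curves under unknown drift in three adaptive models. The linear results are tight in $d$ but leave out $d\le2$. The multi-armed result does not identify the dependence on the number of arms.

Our general lower bound lets the noise variance depend on the history, and Theorem 4.2 shows what is gained when the variance is fixed and known. Regret is measured against the action sets actually offered. The lower bounds do not apply when both the action sets and the drift are chosen in advance.

## 8 Reproducibility

All results are theoretical. Appendices A–C contain the proofs, and Appendix D lists the standard facts they use.

## A Proof for Section 4

### A.1 Proof of Theorem 4.1

A tracker's *error* is the sum of $(x_t^\top(\hat\theta_t-\theta_t))^2$ over the rounds it receives. We first bound this error and then convert it into regret.

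**Lemma A.1.** *Suppose the decision to give round $t$ to Algorithm 1 is $\mathcal G_t$-measurable, and the expected number of such rounds is at most $n\in(0,T]$. If the path length is at most $P$, the error $\mathcal E$ satisfies*
$$\mathbb E\,\mathcal E\le C\iota\big(d+(dnP^2)^{1/3}\big).$$

**Lemma A.2.** *Run Algorithm 2 with arbitrary trackers until a stopping time $\tau\le T$, where $\{t\le\tau\}\in\mathcal F_t$. Let $\mathcal E_j$ be the error of tracker $j$. For every $\lambda\ge0$, the expected regret of this run is at most*
$$4(J+1)B+J\lambda T+\frac{8dT}{B}\sum_{j<J}\frac{\epsilon_j}{\epsilon_j+\lambda}\,\mathbb E\,\mathcal E_j.$$

We will repeatedly use $J+1\le C\iota$, together with
$$\frac{B}{4T}\le p_j\epsilon_j\le\frac BT,\qquad \frac{\epsilon^{1-a}}{\epsilon+\lambda}\le\lambda^{-a}\quad(0\le a\le1,\ \lambda>0). \tag{2}$$

*Proof of Theorem 4.1.* Apply Lemma A.1 with $n=p_jT\le B/\epsilon_j$. Lemma A.2 and (2) give
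$$R(P)\le C\iota^2\Big(B+\lambda T+\frac{d^2T}{B}+T\Big(\frac{d^4P^2}{B^2\lambda}\Big)^{1/3}\Big).$$
We have $d^2T/B\le B$. For $\lambda=d\sqrt{P/B}$, the last term equals $\lambda T$. If $P=0$, that term is absent and we take $\lambda=0$. ∎

The same bound holds for a run stopped early.

### A.2 Proof of Lemma A.1

Index the received samples by $i$.

**One filter step.** Put $z=x^\top(w-\theta)$ and $s=x^\top V^{-1}x$. Since $V\succeq I$, we have $s\le1$ and
$$\kappa:=x^\top U^{-1}x=\frac{s}{1+s}\le\frac12.$$
Let $(w',V')$ be the next state. As $V'\preceq U$ and projection does not increase the distance to $\theta$,
$$\|w'-\theta\|_{V'}^2\le\|w-\theta\|_V^2+z^2+2z(\xi-z)+\kappa(\xi-z)^2.$$
Taking the conditional expectation over the noise gives
$$\mathbb E\|w'-\theta\|_{V'}^2\le\|w-\theta\|_V^2-z^2/2+\kappa. \tag{3}$$

Next, $\kappa\le\ln(1+s)=\ln\det U-\ln\det V$. The ordered eigenvalues satisfy $\lambda_l(V)\le\min\{\lambda_l(U),1/\eta\}$, so
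$$\ln\det U-\ln\det V'\le\eta\sum_l(\lambda_l(U)-1/\eta)_+\le\eta\operatorname{tr}(U-V)\le\eta.$$
Thus, over $k$ samples following a reset,
$$\sum_i\kappa_i\le d\ln(1/\eta)+\eta k\le d\iota+\eta k. \tag{4}$$

**A good expert.** Fix $\delta>0$ and a grid value $\eta$. Split the samples greedily into pieces, starting a new piece whenever the path length within the current piece would exceed $\delta$. There are at most $1+P/\delta$ pieces. Consider the expert that resets at their starts. Its reset decision for a sample is determined before that sample's noise is drawn.

Let $D_i\le\delta$ be the path length from the start of the current piece to sample $i$. Define
$$\Phi_i=e^{-D_i/\delta}\|w_i-\theta_i\|_{V_i}^2,\qquad \Phi_i'=e^{-D_i/\delta}\|w_i'-\theta_i\|_{V_i'}^2.$$
By (3), the conditional mean of $\Phi_i-\Phi_i'$ is at least $z_i^2/6-\kappa_i$.

Within a piece, let $b=\|\theta_{i+1}-\theta_i\|\le\delta$. Young's inequality and $V_i'\preceq I/\eta$ give
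$$\|w_i'-\theta_{i+1}\|_{V_i'}^2\le(1+b/\delta)\|w_i'-\theta_i\|_{V_i'}^2+(b^2+b\delta)/\eta.$$
Hence $\Phi_{i+1}\le\Phi_i'+2b\delta/\eta$. At the start of a piece, $\Phi_i\le1$. Summing and using (4),
$$\mathbb E\sum_i z_i^2\le6\big[(1+P/\delta)(1+d\iota)+2\delta P/\eta+\eta n\big]. \tag{5}$$

**Aggregation.** Let $z_{i,a}\in[-2,2]$ be the prediction error of expert $a$, and put
$$W=\sum_a\pi(a)\exp\Big(-\tfrac14\sum_i(z_{i,a}^2-2z_{i,a}\xi_i)\Big).$$
At each time, the summands are proportional to the algorithm's weights. The factor applied to a summand has conditional mean at most $e^{-z_{i,a}^2/8}\le1-z_{i,a}^2/16$. Jensen's inequality, for the logarithm and then for the square, gives $\mathbb E\ln W\le-\mathbb E\,\mathcal E/16$.

Lower-bound $W$ by the summand of the good expert. Its noise term has mean zero, and its prior satisfies $\ln(1/\pi)\le C\iota(1+P/\delta)$. Together with (5), this yields
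$$\mathbb E\,\mathcal E\le C\big[d\iota(1+P/\delta)+\delta P/\eta+\eta n\big].$$

With $\delta=\sqrt{d\iota\eta}$, the bound becomes $C[d\iota+P\sqrt{d\iota/\eta}+\eta n]$. Let $\eta_*=(d\iota P^2/n^2)^{1/3}$. If $\eta_*\le1$, choose the smallest grid value at least $\max\{\eta_*,1/T\}$, which gives $C[d\iota+\eta_*n]$. If $\eta_*>1$, use $\mathbb E\,\mathcal E\le4n\le4\eta_*n$. Since $\eta_*n=(d\iota nP^2)^{1/3}$, the lemma follows. ∎

### A.3 Proof of Lemma A.2

Fix a round and omit $t$. Let
$$v_j=\max_{a\in\mathcal A^j}a^\top\theta,\qquad g_j=\max_{a\in\mathcal A^j}|a^\top(\hat\theta^j-\theta)|,\qquad r_j=(2g_j-\epsilon_j)_+.$$

If a best action of $\mathcal A^j$ is removed, the estimated best action survives and has true value at least $v_j+\epsilon_j-2g_j$. Thus $v_j-v_{j+1}\le r_j$. Moreover, every $a\in\mathcal A^{j+1}$ satisfies
$$v_j-a^\top\theta\le\epsilon_j+2g_j\le2\epsilon_j+r_j.$$
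Therefore every action in $\mathcal A^j$ has regret at most $4\epsilon_j+\sum_{l<j}r_l$. This also holds for $j=0$. By (2), the round's conditional expected regret is at most $4(J+1)B/T+\sum_{j<J}r_j$.

The arithmetic–geometric mean inequality gives $r_j\le\lambda+g_j^2/(\epsilon_j+\lambda)$. By the design property, the conditional expected increment of $\mathcal E_j$ given $\mathcal F_t$ is at least $p_jg_j^2/(2d)$. Sum over $t\le\tau$ and use $1/p_j\le4T\epsilon_j/B$. ∎

### A.4 Proof of Theorem 4.2

**Lemma A.3.** *Suppose that, conditionally on its start, phase $k$ has expected regret at most $K(B_k+G)$. Suppose also that its test ends it with conditional probability at most $1/4$ whenever $B_k\ge M(P)$. Then the total expected regret is at most $CK\iota(B+M(P)+G)$.*

*Proof.* A phase with budget $T$ has no trackers and is never ended by a test. Hence there are at most $C\iota$ phases. Let $k_*$ be the first index with $B_{k_*}\ge\min\{T,M(P)\}$. Then $B_{k_*}\le B+2M(P)$. Phase $k>k_*$ starts with probability at most $4^{-(k-k_*)}$, so the expected sum of the budgets is at most $CB_{k_*}$. ∎

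*Proof of Theorem 4.2.* Condition on the start of phase $k$. The statistic in (1) equals $\mathcal E_j+Y_j$. Here $Y_j$ is a martingale whose increment on a received sample is $\xi^2-1-2z\xi$, with $|z|\le2$. This increment has second moment at most $64$. Doob's inequality gives
$$\mathbb E\max|Y_j|\le16\sqrt{p_jT}.$$

Suppose $B_k\ge M(P)$. Then Lemma A.1 gives
$$\mathbb E\,\mathcal E_j\le C\iota\big(d+(dTP^2)^{1/3}\big)\le C\iota B_k^2/(dT).$$
For large $C_0$, Markov's inequality and a union bound over $j$ show that (1) occurs with probability at most $1/4$.

In any phase, (1) fails before the last round. Hence $\mathcal E_j\le\Theta_j+\max|Y_j|+4$, and
$$\mathbb E\,\mathcal E_j\le C\iota^2\Big(\frac{B_k^2}{dT}+\sqrt{B_k/\epsilon_j}\Big).$$
Lemma A.2 and (2) bound the phase's regret by $C\iota^3(B_k+\lambda T+dT/\sqrt{B_k\lambda})$. For $\lambda=(d^2/B_k)^{1/3}$, the last two terms are equal.

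The bound of Theorem 4.1 also applies to the phase. Since $B_k\ge B$, the hypotheses of Lemma A.3 hold with $K=C\iota^3$ and $G=T\min\{d\sqrt{P/B},(d^2/B)^{1/3}\}$. ∎

## B Proof for Section 5

### B.1 Proof of Theorem 5.1

**Lemma B.1.** *Consider one copy of Algorithm 3, whose reward means have total variation at most $P$. With probability at least $1-4T^{-4}$, after every number $N\ge1$ of samples,*
$$\widehat{\mathcal E}\le C\iota^2\big(1+(NP^2)^{1/3}\big),\qquad \mathcal E\le C\iota\big(\widehat{\mathcal E}+N^{1/4}\sqrt P+P\big).$$

*Proof of Theorem 5.1.* Condition on the start of phase $k$. If $B_k\ge M(P)$, then $1+(TP^2)^{1/3}\le2B_k^2/T$. For large $C_0$, the first inequality of Lemma B.1 shows that the test ends the phase with probability at most $4dJT^{-4}\le1/4$.

For any phase, apply the second inequality just before its last round. That round adds at most $4$ to the error, and the error is always at most $4T$. Summing over arms and using Jensen's inequality,
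$$\mathbb E\,\mathcal E_j\le C\iota^3\big(B_k^2/T+(B_k/\epsilon_j)^{1/4}\sqrt P+P\big).$$
Lemma A.2 and (2) bound the phase's regret by
$$C\iota^4\Big(B_k+\lambda T+T\Big(\frac{P^2}{B_k^3\lambda}\Big)^{1/4}+\frac{PT}{B_k}\Big).$$
Take $\lambda=(P^2/B_k^3)^{1/5}$, omitting the third term if $P=0$, and apply Lemma A.3. ∎

### B.2 Proof of Lemma B.1

Write $y_i=\mu_i+\xi_i$, let $z_i$ be $\mu_i$ minus the current forecast, and put $\Lambda=(NP^2)^{1/3}$. Let $[\,\cdot\,]$ denote clipping to $[-5\beta,5\beta]$.

For every block $b$ of length $2k$, define $u_b$ using the forecast at its first sample, whether or not the block is quiet. Let $\zeta_b,\zeta_b'$ be the sums of $\xi_i/\sqrt k$ over its halves. Let $\alpha_b$ be the value of $\sqrt k\,z_i$ at its first sample.

We work on the event that, for all intervals $I$, all $k$ and all $N$,
$$\Big|\sum_{i\in I}\xi_i\Big|\le\beta\sqrt{|I|},\qquad \Big|\sum_{b\le N/(2k)}\big([\alpha_b]\zeta_b+[u_b]\zeta_b'\big)\Big|\le5\beta^2\sqrt{N/k}.$$
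In the second sum, each $\xi_i$ has a predictable coefficient of size at most $5\beta/\sqrt k$. There are at most $2T^2$ inequalities, each failing with probability at most $2T^{-6}$. We pad the noise with zeros after the last sample so that these bounds apply at deterministic sample counts.

**Number of epochs.** Split the samples after each alarm. Consider a resulting stretch that ends in an alarm, with length $\ell$ and variation $\delta$. Its first epoch cannot raise an alarm. In a later epoch of planned length $m$, we have $|z_i|\le\delta+\beta\sqrt{2/m}$.

If $\delta\sqrt\ell\le1$, every tested sum would be at most
$$\big(1+(1+\sqrt2)\beta\big)\sqrt{|I|}\le4\beta\sqrt{|I|},$$
which contradicts the alarm. Hence $\ell^{1/3}\delta^{2/3}>1$. By Hölder's inequality, there are at most $\Lambda$ alarms. Thus $Q\le C\iota(1+\Lambda)$.

**A first error bound.** On a quiet interval $I$, we have $|\sum_Iz_i|\le5\beta\sqrt{|I|}$. If its variation is at most $\delta$, then
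$$\sum_{i\in I}z_i^2\le50\beta^2+2|I|\delta^2. \tag{6}$$
An alarm sample contributes at most $4$. The other samples split into at most $Q+P/\delta$ quiet intervals of variation at most $\delta$. Optimizing $\delta$ gives $\mathcal E\le C\iota(Q+\Lambda)$.

**The cross-products.** Fix $k$. Let $\rho_b$ be $\sqrt k$ times the variation in block $b$. Summing over complete blocks, define
$$A=\sum_{b\text{ quiet}}[\alpha_b]^2,\qquad D=\sum_b\min\{1,\rho_b\}\le\min\{N/k,\sqrt kP\}\le\Lambda.$$

For a quiet block, $a=u_b-\zeta_b$ and $a'=u_b'-\zeta_b'$ lie in $[-5\beta,5\beta]$ and are within $\rho_b$ of $\alpha_b$. They are therefore within $\min\{\rho_b,10\beta\}$ of $[\alpha_b]$. Also $[u_b]=u_b$, so
$$u_bu_b'=[\alpha_b]^2+\big([\alpha_b]\zeta_b+[u_b]\zeta_b'\big)+[\alpha_b](a-[\alpha_b])+u_b(a'-[\alpha_b]).$$
The last two terms together have size at most $90\beta^2\min\{1,\rho_b\}$.

Every complete block that is not quiet contains the end of an epoch, so there are at most $Q$ of them. Each contributes at most $10\beta^2$ to the martingale sum. Consequently, for an absolute constant $C_1$,
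$$|Z_k-A|\le C_1\iota\big(Q+\sqrt{N/k}+D\big). \tag{7}$$

If a quiet block has $\rho_b\le1$, then $\alpha_b^2\le2\sum_{i\in b}z_i^2+2\rho_b^2$. In all cases, $[\alpha_b]^2\le25\beta^2$. Hence $A\le2\mathcal E+C\iota D$. Combining this with (7) and the bounds on $Q$ and $\mathcal E$ proves the first inequality of the lemma.

For the second inequality, a complete quiet block with $\rho_b\le1$ satisfies $\sqrt k|z_i|\le|[\alpha_b]|+2\rho_b$ throughout. Its error is at most $4[\alpha_b]^2+16\rho_b$.

All other samples lie in at most $Q+1+\sqrt kP$ blocks. Remove their alarm samples, and cut them at epoch ends and whenever the variation would exceed $k^{-1/2}$. This gives $O(Q+\sqrt kP)$ quiet intervals of length at most $2k$. By (6), each has error $O(\iota)$. Thus
$$\mathcal E\le4A+C\iota(Q+\sqrt kP)\le C\iota\big(\widehat{\mathcal E}+\sqrt{N/k}+\sqrt kP\big),$$
where the last step uses (7). Choose $k=\min\{T,\lceil\sqrt N/P\rceil\}$, with $k=T$ if $P=0$, and use $\widehat{\mathcal E}\ge1$. ∎

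## C Proof for Section 6

Fix an algorithm and write $B=R(0)$.

### C.1 Proof of Theorem 6.1

Let $n=d-1\ge2$.

**Lemma C.1.** *There are absolute constants $c_0\in(0,1]$ and $C_2$ with the following property. Let $S\in[T]$ and $0<\epsilon\le c_0/\sqrt\iota$. Suppose that one of these conditions holds:*

- *(a) $4T\epsilon^2\le n^2S$.*
- *(b) $256B\epsilon\le n^2S$ and, in the known-variance model, also $16B\epsilon^3\le n^2$.*

*Then some environment with a fixed parameter sequence of path length at most $C_2(S-1)\epsilon$ forces expected regret at least $\epsilon T/128$.*

*Proof of Theorem 6.1.* Condition (a) with $S=1$ gives the bound on $R(0)$. By monotonicity, $R(P)\ge B$.

For $P>0$ and a given $\epsilon$, take $S=\min\{T,1+\lfloor P/(C_2\epsilon)\rfloor\}$. The path length in the lemma is then at most $P$. If $S=T$, condition (a) holds. Otherwise $S\ge P/(C_2\epsilon)$, and:

- Condition (a) holds for $\epsilon\le c(d^2P/T)^{1/3}$.
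- The first part of (b) holds for $\epsilon\le cd\sqrt{P/B}$.
- The second part of (b) holds for $\epsilon\le c(d^2/B)^{1/3}$.

For each condition, take the largest such $\epsilon\le c_0/\sqrt\iota$. This gives the remaining terms of $F(B,P)$, capped at $\bar T$. ∎

### C.2 Proof of Lemma C.1

**Construction.** Put $\Delta=\epsilon/8$ and $v=\epsilon^2/n$. Form $S$ segments of length $L=\lfloor T/S\rfloor$, so that $SL\ge T/2$. In any remaining rounds, offer only $0$ and leave the parameter unchanged.

Draw independent vectors $\vartheta_s\sim N(0,vI_n)$, and use $\theta_t=\sqrt2(-\Delta,\vartheta_s)$ in segment $s$. We enforce the norm constraint at the end of the proof.

The environment keeps a pair $(m_t,\Sigma_t)$, reset to $(0,vI_n)$ at each segment start. Let $H_t$ be the hyperplane orthogonal to $m_t$, or a fixed hyperplane through the origin if $m_t=0$. Offer
$$\mathcal A_t=\{0\}\cup\big\{(1,u)/\sqrt2:\ u\in H_t,\ \|u\|=1\big\}.$$

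The action $0$ returns $N(0,1)$ noise and leaves the pair unchanged. Any other action is a *probe* and has mean $u^\top\vartheta_s-\Delta$. Put $q=u^\top\Sigma_tu\le v$. The probe's noise is $N(0,\sigma^2)$, where $\sigma^2=1-q$ in the general model and $\sigma^2=1$ in the known-variance model. After a probe, set
$$m_{t+1}=m_t+\frac{\Sigma_tu\,(y_t+\Delta)}{\sigma^2+q},\qquad \Sigma_{t+1}=\Sigma_t-\frac{\Sigma_tuu^\top\Sigma_t}{\sigma^2+q}.$$

The action sets and noise variances depend only on the observed history and the chosen action. Since $u^\top m_t=0$, Gaussian conditioning shows inductively that the posterior of $\vartheta_s$ is $N(m_t,\Sigma_t)$. A probe therefore has predictive law $N(-\Delta,\sigma^2+q)$.

**Regret before many probes.** Call a round in a segment *fresh* if at most $k_0=n^2/(4\epsilon^2)$ probes precede it in that segment. We have $\Sigma_t\preceq vI_n$, and each probe lowers $\operatorname{tr}\Sigma_t$ by at most $v^2$.

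In a fresh round, the projection of $\vartheta_s$ onto $H_t$ is conditionally a centered Gaussian vector. Its covariance has trace at least
$$(n-1)v-k_0v^2\ge\epsilon^2/4.$$
Its expected norm is thus at least $\epsilon/\sqrt{12}>\epsilon/4$. The best offered action has conditional expected value at least $\epsilon/4-\Delta$, whereas the learner's action has conditional expected value at most $0$. Each fresh round therefore costs at least $\epsilon/8$.

**Counting fresh rounds.** Under (a), $L\le k_0$, so all $SL$ rounds are fresh.

Under (b), compare with a stationary environment that has $\vartheta_s=0$ and standard Gaussian noise, and that computes its action sets from the history by the same formulas. Each probe there costs $\Delta$. Hence the number $N$ of probes satisfies $\mathbb E_0N\le8B/\epsilon$, and
$$\Pr\nolimits_0(N\le32B/\epsilon)\ge3/4.$$

In the general model, $\sigma^2+q=1$, so the observed histories have the same law in the two environments. In the known-variance model, the chain rule bounds their KL divergence by
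$$\mathbb E_0[N]\,v^2/4\le2B\epsilon^3/n^2\le1/8.$$
By Pinsker's inequality, their total variation distance is then at most $1/4$.

In either model, $N\le32B/\epsilon$ has probability at least $1/2$ in the drifting environment. On that event, at most $N/k_0\le S/2$ segments contain more than $k_0$ probes. The expected number of fresh rounds is therefore at least $T/8$, and $\mathbb E[\mathrm{Reg}]\ge\epsilon T/64$.

**Fixing a bounded sequence.** Let $G$ be the event that $\max_s\|\vartheta_s\|\le1/2$ and $\sum_s\|\vartheta_s\|\le C_3S\epsilon$. We have $\mathbb E\|\vartheta_s\|\le\epsilon$ and $\mathbb E\exp(\|\vartheta_s\|^2/(4\epsilon^2))\le\sqrt2$. For large $C_3$ and small $c_0$, it follows that
$$\Pr(G^c)\le1/C_3+\sqrt2\,Te^{-1/(16\epsilon^2)}\le10^{-6}.$$

A round's regret is at most $\Delta+2\|\vartheta_s\|$, so $(\mathbb E[\mathrm{Reg}^2])^{1/2}\le3\epsilon T$. Cauchy–Schwarz gives $\mathbb E[\mathrm{Reg}\,\mathbf 1_G]\ge\epsilon T/128$. Some fixed sequence in $G$ therefore forces this much expected regret. Its parameters lie in $\mathbb B$, and its path length is at most $6C_3(S-1)\epsilon$. ∎

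### C.3 Proof of Theorem 6.2

**Construction.** Fix $\epsilon>0$ and an integer $h\ge1$ with $\epsilon h\le1/2$. Rewards lie in $\{-1,1\}$. Arm 1 has mean $\epsilon/2$. Arm 2 has mean $s\epsilon$, where the hidden sign $s$ is initially uniform.

Group the pulls of arm 2 into batches. Let $W$ be the sum of its rewards in the current batch, and end the batch when $|W|=h$. If $s$ is conditionally uniform at the batch start, its posterior mean is
$$m=\tanh(W\operatorname{artanh}\epsilon),\qquad |m|\le\epsilon|W|.$$

At the end of a batch, if $s=\operatorname{sign}(W)$, flip $s$ with probability $|m|/(1+|m|)$. This makes $s$ uniform again given the observed history. A flip has conditional probability $|m|/2$ and length $2\epsilon$. Each completed batch thus adds at most $\epsilon^2h$ to the path length in conditional expectation.

Both signs always have posterior probability at least $1/4$, so the expected regret is at least $\epsilon T/8$. It is at most $3\epsilon T/2$ on every run. Now suppress any flip that would take the path length above $P$. Coupling the two environments shows that
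$$\Pr(\text{original path length}>P)\le\tfrac1{24}\quad\Longrightarrow\quad R(P)\ge\epsilon T/16. \tag{8}$$

**The terms $\sqrt T$ and $M(P)$.** Let $K$ count completed batches. Each pull of arm 2 raises $h^2K+W^2$ by $1+2W\epsilon m\le2$ in conditional expectation. Take $h=\lfloor1/(2\epsilon)\rfloor$. Then $\mathbb EK\le32T\epsilon^2$, and the expected path length is at most $16T\epsilon^3$.

For $\epsilon=c/\sqrt T$, no batch is completed with probability at least $23/24$. By (8), $B\ge c\sqrt T$. For $\epsilon=c\min\{1,(P/T)^{1/3}\}$, Markov's inequality and (8) give $R(P)\ge c\min\{T,M(P)\}$.

**The remaining terms.** Let $P>0$. Compare with the stationary environment in which arm 2 has mean $0$. There, the number $N$ of its pulls satisfies $\mathbb E_0N\le2B/\epsilon$. Also $h^2K+W^2-N$ is a martingale, so $\mathbb E_0K\le2B/(\epsilon h^2)$.

In the drifting environment, the predictive mean of arm 2 has size at most $\epsilon^2(h-1)$. The KL divergence from the stationary history law to the drifting one is therefore at most $2B\epsilon^3(h-1)^2$. Suppose that
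$$B\epsilon^3(h-1)^2\le10^{-4},\qquad h\ge2\cdot10^4B\epsilon/P. \tag{9}$$

Put $K_0=200B/(\epsilon h^2)$. By Markov's and Pinsker's inequalities, $K>K_0$ has probability at most $2/100$ in the drifting environment. The first $\lfloor K_0\rfloor$ batches have expected path length at most $K_0\epsilon^2h\le P/100$. The path length thus exceeds $P$ with probability at most $3/100$, and (8) applies.

Set $h=\lceil2\cdot10^4B\epsilon/P\rceil$ and consider two choices of $\epsilon$, with $c$ small.

- If $\epsilon=c\min\{1,P/B\}$, then $h=1$ and all conditions hold. This gives the term $PT/B$, capped at $T$.
- If $PB\ge1$ and $\epsilon=c\min\{1,(P^2/B^3)^{1/5}\}$, then $B\epsilon^3(h-1)^2\le CB^3\epsilon^5/P^2\le Cc^5$. Also $\epsilon h\le\epsilon+CB\epsilon^2/P\le c+Cc^2$. All conditions hold, which gives the term $T(P^2/B^3)^{1/5}$, capped at $T$.

If $PB<1$, that last term is at most $T/B\le CB$. Since $R(P)\ge B$, the proof is complete. ∎

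## D Inequalities

**Designs.** Every nonempty compact $\mathcal A\subset\mathbb R^d$ supports a distribution $\nu$ with $\max_{a\in\mathcal A}(a^\top w)^2\le d\,\mathbb E_\nu(x^\top w)^2$ for all $w$ (Kiefer and Wolfowitz, 1960). For finite sets, the factor $2d$ is attainable in polynomial time (Todd, 2016).

**Sub-Gaussian noise.** The noise assumption implies conditional mean zero, second moment at most $1$, and fourth moment at most $16$. For predictable coefficients $|a_i|\le a$,
$$\Pr\Big(\Big|\sum_{i\le n}a_i\xi_i\Big|>a\beta\sqrt n\Big)\le2e^{-\beta^2/2}.$$

**Doob's inequality.** A martingale starting at zero satisfies $\mathbb E\max_{t\le T}|Y_t|\le2(\mathbb EY_T^2)^{1/2}$.

**Gaussian norms.** A centered Gaussian vector $g$ satisfies $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$. By Hölder's inequality, $\mathbb E\|g\|\ge(\mathbb E\|g\|^2/3)^{1/2}$.

**Divergences.** Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For $q\ge0$, we have $\mathrm{KL}(N(0,1)\,\|\,N(0,1+q))\le q^2/4$. The KL divergence from a uniform sign to a sign with mean $b\in[-\frac12,\frac12]$ is at most $b^2$.
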